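# A Minimax Optimal Method for Distributionally Robust Multiple Kernel Learning from Few Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be learned from $n$ labels when some mixture of $m$ kernels has kernel-target alignment at least $\gamma^2$ throughout a Kullback–Leibler (KL) ball of radius $r$. Margin bounds give no information until $n$ is of order $\gamma^{-2}$. We determine the learning curve below that point.

First, we introduce a kernel perceptron that starts from a Gaussian process and resamples its margin after each mistake. For every distribution and every $n$, its expected advantage over random guessing is at least $1/\pi$ times the amount by which the population squared-hinge SVM objective improves on the zero predictor. Consequently, the minimax advantage at margin $\gamma$ has order $\min\{1,n\gamma^2\}$.

Second, we determine the largest KL radius within which a learned classifier can be guaranteed to beat chance. It has order $\Psi_n=\min\{n^2\gamma^4,n\gamma^2r,r\}$. We attain this radius, with a finite-sample certificate, once $n\Psi_n$ exceeds the entropy of the mixture weights. We prove that this condition is necessary at every level of sparsity. For unrestricted weights, constant $r$ and $m\le\gamma^{-2}$, the transition occurs at $n\asymp m^{1/3}\gamma^{-4/3}$. These rates are sharp up to universal constants and require no assumption on dimension or spectrum.

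## 1. Introduction

A kernel classifier depends on a kernel that is seldom known in advance. Multiple kernel learning (MKL) uses the labels to choose a convex combination of base kernels $K_1,\dots,K_m$. A common criterion is the kernel-target alignment $\mathbb E[y\tilde yK(x,\tilde x)]$ [2]. Badiei Khuzani, Ren, Islam and Xing [1] proposed maximizing the smallest alignment over a KL ball around the data distribution, with the aim of obtaining certifiably robust classifiers.

This proposal raises a statistical question. If a robustly aligned mixture exists, how much of its robustness can a classifier trained on $n$ labels inherit, and what does it cost not to know the weights? Robust alignment $\gamma^2$ is a soft form of margin $\gamma$, so standard bounds apply once $n\gtrsim\gamma^{-2}\log m$. For $n\ll\gamma^{-2}$ they do not even show that a classifier beats chance. Online mistake bounds cannot help either, since $\lfloor\gamma^{-2}\rfloor$ points can be shattered with margin $\gamma$.

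We answer the question with a new learning rule. Its weight vector starts Gaussian and remains exactly Gaussian if the labels are noise. We show that its law can move away from the Gaussian only as fast as the rule accumulates predictive advantage, and that robust alignment forces it to move. This gives an explicit oracle inequality and an advantage that grows linearly in $n$. An ensemble of these rules attains the optimal certified radius for MKL. A matching lower bound locates the sample size beyond which learning the weights costs only a constant factor.

### 1.1. Related works

**1.1.1. Multiple kernel learning.** Lanckriet et al. [3] formulated kernel learning as a convex program. Cortes, Mohri and Rostamizadeh [4] proved margin bounds of order $\sqrt{\log m/(n\gamma^2)}$ for mixtures. For one kernel, the classical error rate is $1/(n\gamma^2)$; see Hanneke and Kontorovich [5] for sharp bounds on the SVM. Our main interest is the range in which these bounds exceed one.

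**1.1.2. Distributionally robust optimization.** The duality between KL balls and exponential moments is standard [6]. Minimizing alignment over reweightings is related to the reduced convex hull description of the SVM [7]. Aigner-Horev, Rosenberg and Weiss [8] study the sample complexity of robust PAC learning under Cressie–Read divergences. We take the robust alignment criterion from [1], but use none of the theorems there.

**1.1.3. Learning and testing from few labels.** The sample size needed for weak learning of VC classes was studied in [9, 10]. The classifier $y_1K(x_1,\cdot)$ built from a single example has expected advantage equal to the alignment, and Bleakley and Ramdas [11] study related rules with one example per class. Our result multiplies this advantage by $n$.

Kong and Valiant [12] estimate learnability from sublinear samples under distributional assumptions. Hagrass, Sriperumbudur and Li [13] obtain optimal kernel tests under spectral and smoothness conditions. The three regimes of $\Psi_n$ have a precedent in the optimal closeness test for discrete distributions of Diakonikolas et al. [14], whose upper bound we recover as a special case.

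**1.1.4. Gaussian-preserving walks.** Liu, Sah and Sawhney [15], following [16], keep a vector exactly Gaussian by applying one-dimensional moves along incoming directions. We borrow this idea from their work on discrepancy. Our moves are one-sided, like the reflections of Motzkin and Schoenberg [17], and we use their failure to preserve the Gaussian as the signal. Lemma 3.2 is in the spirit of Jarzynski's identity [18]. We also use Maurey's sampling argument [19], confidence bounds based on betting [20], and second-moment lower bounds [21] with a hidden Gaussian direction [22].

### 1.2. Paper outline

- *Robust alignment and robust radius.* Section 2 defines the problem.
- *The resampling perceptron.* Section 3 gives the algorithms and the inequality behind them.
- *Oracle inequality and minimax rates.* Section 4 states the results, and Section 5 discusses their limits. The appendices contain all proofs.

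## 2. Preliminaries and the Robust Kernel Learning Problem

### 2.1. Kernels and robust alignment

Let $Q$ be a distribution on $\mathcal X\times\{-1,1\}$. Let $K(x,\tilde x)=\langle\phi(x),\phi(\tilde x)\rangle$ be a kernel with reproducing kernel Hilbert space $\mathcal H_K$, and write $z=y\phi(x)$. The *robust alignment* is

$$
\mathsf A_r(K,Q)=\inf_{D_{\rm KL}(P\|Q)\le r}\mathbb E_{P^{\otimes2}}[y\tilde yK(x,\tilde x)]
=\inf_{D_{\rm KL}(P\|Q)\le r}\|\mathbb E_Pz\|^2 .
$$

We say that $Q$ has *margin* $\gamma$ if $\langle v,z\rangle\ge\gamma$ almost surely for some unit vector $v$. In that case $\mathsf A_r\ge\gamma^2$ for all $r$.

For $\omega$ in the probability simplex, put $K_\omega=\sum_j\omega_jK_j$. For $1\le s\le m$, define

$$
\mathcal Q(\gamma,r,s)=\{Q:\ \mathsf A_r(K_\omega,Q)\ge\gamma^2\text{ for some }\omega\text{ with at most }s\text{ nonzero entries}\}.
$$

The case $s=m$ corresponds to the max–min problem of [1].

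### 2.2. Advantage and robust radius

A *classifier* is a function $h:\mathcal X\to[-1,1]$. It predicts $+1$ with probability $(1+h(x))/2$. Its *advantage* and *robust radius* are

$$
\operatorname{adv}_Q(h)=\mathbb E_Q[yh(x)],\qquad
\operatorname{rad}_Q(h)=\inf\{D_{\rm KL}(P\|Q):\operatorname{adv}_P(h)\le0\}.
$$

Its error probability is $(1-\operatorname{adv}_Q(h))/2$. It beats chance under every $P$ with $D_{\rm KL}(P\|Q)<\operatorname{rad}_Q(h)$.

### 2.3. Connections to the exponential loss

**Lemma 2.1** (Exponential Characterizations). *Let $K$ be bounded.*

1. $\operatorname{rad}_Q(h)=\sup_{\tau\ge0}\{-\log\mathbb E_Qe^{-\tau yh(x)}\}$.
2. *If $\mathsf A_r(K,Q)\ge\gamma^2>0$ and $0<r'\le r$, then some $v$ satisfies $\|v\|\le r'/\gamma$ and $\mathbb E_Qe^{-\langle v,z\rangle}\le e^{-r'}$.*

See Appendix A.1 for the proof.

## 3. A Resampling Perceptron for Robust Kernel Learning

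### 3.1. Resampling the margin

**Definition 3.1** (Resampling Rule). A resampling rule maps a real number $u$ and an independent random seed $\zeta$ to a number $u'\ge u$. It has *strength* $\kappa\in(0,1]$ if, for $u\sim\mathsf N(0,1)$, the output $u'$ has density $1+\kappa\operatorname{sgn}(\cdot)$ with respect to $\mathsf N(0,1)$.

We use two rules.

- *Half-normal rule.* If $u\ge0$, set $u'=u$. Otherwise set $u'=|\zeta|$ with $\zeta\sim\mathsf N(0,1)$. This rule has strength $1$.
- *Dyadic rule.* Cut the line into consecutive intervals $(C_j)_{j\in\mathbb Z}$ with Gaussian masses $\pi_j=\pi_{-1-j}=2^{-j-2}$ for $j\ge0$. Let $p_j=2/3$ for $j<0$ and $p_j=1/3$ for $j\ge0$. If $u\in C_j$, then with probability $p_j$ draw $u'$ from $\mathsf N(0,1)$ conditioned on $C_{j+1}$, and otherwise set $u'=u$. This rule has strength $1/3$ and bounded steps (Lemma B.1).

Put $\sigma(x)=\sqrt{1-K(x,x)}$. For score functions $W=(f^1,\dots,f^k)$ and $\xi\sim\mathsf N(0,1)$, define

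$$
H(W,x)=\frac1k\sum_{i=1}^k\mathbb E_\xi\operatorname{sgn}\big(f^i(x)+\sigma(x)\xi\big),\qquad
a(W)=\operatorname{adv}_Q(H(W,\cdot)).
$$

**Algorithm 1** (Resampling Perceptron). The inputs are $K$, a resampling rule, an ensemble size $k$, and $n$ examples.

1. Initialize $W_0=(f^1,\dots,f^k)$ as independent centered Gaussian processes with covariance $K$.
2. For $t=1,\dots,n$:
   - Compute $u_t^i=y_tf^i(x_t)+\sigma(x_t)\xi_t^i$, with fresh standard normal variables $\xi_t^i$.
   - Draw $I_t$ uniformly from $[k]$. Apply the rule to $u_t=u_t^{I_t}$, with a fresh seed $\zeta_t$, to obtain $u'_t$.
   - Set $\alpha_t=u'_t-u_t$ and add $\alpha_ty_tK(x_t,\cdot)$ to $f^{I_t}$. Call the new state $W_t$.
3. Return $\hat h=\frac1n\sum_{t=1}^nH(W_t,\cdot)$.

The Gaussian processes need only be sampled at the points where they are evaluated. The algorithm therefore uses only the Gram matrix and runs in polynomial time.

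### 3.2. Change of measure

Let $\mathbb G$ be the law of $W_0$. Consider nonnegative weights

$$
R_t=R\big(z_t,I_t,(u_t^i)_{i\ne I_t};\,u_t,\zeta_t\big).
$$

We call them *admissible* if, for all fixed values of the arguments before the semicolon, $\mathbb E[R(\,\cdot\,;u,\zeta)\mid u']\le1$ when $u\sim\mathsf N(0,1)$.

**Lemma 3.2** (Weighted Stationarity). *For any $Q$, any rule of strength $\kappa$, any admissible weights and any measurable $F\ge0$,*

$$
\mathbb E\Big[F(W_n)\prod_{t=1}^nR_te^{-\kappa a(W_t)}\Big]\le\int F\,d\mathbb G .
$$

Appendix A.2 gives the proof. Informally, the lemma says that the accumulated advantage dominates the relative entropy of $W_n$ with respect to $\mathbb G$. At margin $\gamma$, a sequence of $n$ steps of constant size shifts the mean by about $n\gamma$. This creates relative entropy of order $n^2\gamma^2$, and so requires average advantage of order $n\gamma^2$. The weights $R_t$ handle the possibility that the steps become small.

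### 3.3. Selecting the mixture and certifying its radius

Define

$$
r_n=\min\{r,n\gamma^2\},\qquad s_*=\min\{s,\lceil r/\gamma^2\rceil\},\qquad L=s_*\log(em/s_*).
$$

Let $\mathcal N$ be the set of averages of $2s_*$ base kernels, with repetition allowed. Then $\log|\mathcal N|\le\log\binom{m+2s_*-1}{2s_*}\le3L$.

**Algorithm 2** (Certified Robust MKL). The inputs are $\gamma,r,s,\delta$ and $2n$ examples.

1. Set $k=\lfloor n\gamma^2/r_n\rfloor$ and $\eta=10^{-7}\min\{1,n\gamma^2\}$.
2. For each $K\in\mathcal N$, run Algorithm 1 with the dyadic rule on the first $n$ examples, obtaining $\hat h_K$.
3. With $g_t=\eta y_t\hat h_K(x_t)$, compute $T_K=\sum_{t=n+1}^{2n}\log(1+g_t-g_t^2)$.
4. Return a maximizer $\hat K$ of $T_K$, the classifier $\hat h=\hat h_{\hat K}$, and the certificate
$$\hat\rho=\frac{T_{\hat K}-\log(|\mathcal N|/\delta)}{n}.$$

## 4. Theoretical Results

Two assumptions are in force throughout. The letters $c$ and $C$ denote positive universal constants.

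**A.1.** Every kernel has a measurable feature map into the unit ball of $\ell_2$.

**A.2.** The examples are independent draws from $Q$.

### 4.1. An oracle inequality and the minimax advantage

**Theorem 4.1** (Oracle Inequality). *Run Algorithm 1 with $k=1$ and the half-normal rule. For every $K$, $Q$ and $n\ge1$,*

$$
\mathbb E\operatorname{adv}_Q(\hat h)\ \ge\ \frac1\pi\left(1-\inf_{f\in\mathcal H_K}\Big\{\mathbb E_Q(1-yf(x))_+^2+\frac{\|f\|_{\mathcal H_K}^2}{n}\Big\}\right).
$$

The proof is in Appendix A.3. The expression in braces is the population squared-hinge SVM objective, which equals one at $f=0$. A fixed fraction of any improvement over $f=0$, however small, thus becomes classification advantage. There is no additional estimation error and no tuning parameter.

**Theorem 4.2** (The Minimax Advantage). *Let $0<\gamma\le1$ and $0<r\le1$.*

1. *If $Q$ has margin $\gamma$, the classifier of Theorem 4.1 has expected advantage at least $\frac1\pi\cdot\frac{n\gamma^2}{1+n\gamma^2}$. If $\mathsf A_r(K,Q)\ge\gamma^2$, its expected advantage is at least $r_n/9$.*
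2. *Let $K$ be the linear kernel on the unit ball of $\ell_2$. Every learner using $n$ examples has expected advantage at most $2n\gamma^2$ for some $Q$ with margin $\gamma$. If $r\ge\gamma$, it has expected advantage at most $4r_n$ for some $Q$ with $\mathsf A_r(K,Q)\ge\gamma^2$.*

Appendix A.4 contains the proof. The classifier usually associated with alignment, $\operatorname{sgn}\sum_ty_tK(x_t,\cdot)$, does not attain this rate. If $z=(\gamma,\pm\frac12)$ with a fair sign, its advantage is exactly zero for every odd $n<1/(4\gamma^2)$.

### 4.2. The certified radius and its minimax rate

In this subsection $0<\gamma\le1/3$ and $\gamma^2\le r\le1$. The lower restriction on $r$ costs only constants, because Pinsker's inequality shows that $\mathsf A_0\ge\gamma^2$ implies $\mathsf A_{\gamma^2/8}\ge\gamma^2/8$. Put

$$
\Psi_n=r_n\min\{1,n\gamma^2\}=\min\{n^2\gamma^4,\ n\gamma^2r,\ r\}.
$$

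**Theorem 4.3** (Certified Robust MKL). *For any base kernels and any $0<\delta\le1/2$, Algorithm 2 has the following properties.*

1. *For every $Q$, with probability at least $1-\delta$,*
$$\operatorname{rad}_Q(\hat h)\ge\hat\rho\qquad\text{and}\qquad\operatorname{adv}_Q(\hat h)\ge\hat\rho/\eta .$$
2. *If $Q\in\mathcal Q(\gamma,r,s)$ and $n\Psi_n\ge C(L+\log(1/\delta))$, then $\hat\rho\ge c\Psi_n$ with probability at least $1-\delta$.*

We prove this in Appendix A.5. The resulting radius $c\Psi_n$ and advantage $cr_n$ do not depend on $m$ or $s$.

For the converse, let $x=(x^1,\dots,x^m)$ with each $x^j$ in the unit ball of $\ell_2$, and let $K_j(x,\tilde x)=\langle x^j,\tilde x^j\rangle$.

**Theorem 4.4** (The Minimax Radius). *Let $0<\rho\le1$. Suppose a possibly randomized learner uses $n$ examples and, for every $Q\in\mathcal Q(\gamma,r,s)$, outputs a classifier with robust radius greater than $\rho$ with probability at least $1/2$. Then*

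$$
\rho\le C\Big(\Psi_n+\frac1n\Big).\tag{4.1}
$$

*If in addition $n\Psi_n\le cL$, then*

$$
\rho\le C\left(\Psi_n\sqrt{\frac{\min\{s_*,n\Psi_n\}}m}+\frac1n\right).\tag{4.2}
$$

Appendix A.6 proves both bounds. The learner may output any classifier and need not provide a certificate.

By (4.1), the radius in Theorem 4.3 is optimal, even when $m=1$. By (4.2), its sample size condition is optimal too. Indeed $L\le m$, so if $n\Psi_n\le\epsilon L$ with $\epsilon\le c$, the radius is $O(\sqrt\epsilon\,\Psi_n+1/n)$. The transition $n\Psi_n\asymp L$ occurs at

$$
n\asymp\frac{L^{1/3}}{\gamma^{4/3}}+\frac{L^{1/2}}{\gamma\sqrt r}+\frac Lr .\tag{4.3}
$$

For constant $r$ and $m\le\gamma^{-2}$, this is $(\log em)^{1/3}\gamma^{-4/3}$ for choosing one kernel and $m^{1/3}\gamma^{-4/3}$ for learning an unrestricted mixture. For sparse mixtures the transition is abrupt. A constant-factor reduction in $n$ takes the radius from order $\Psi_n$ to $O(\Psi_n\sqrt{s_*/m}+1/n)$.

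The hard instances can also be realized with Gaussian base kernels. Append a coordinate to each $x^j$ so that it has unit norm. On the unit sphere, $e^{-\|a-b\|^2/2}-e^{-1}\langle a,b\rangle$ is a positive semidefinite kernel, so the alignments decrease by a factor of at most $e$.

Finally, the certificate gives a two-sample test. Take the Dirac kernel on $N$ points and balanced labels. If the two class distributions coincide, every classifier has radius zero. If they are $\epsilon$ apart in total variation, some $f$ with values $\pm\epsilon$ has

$$\mathbb Ee^{-yf}\le\cosh\epsilon-\epsilon\sinh\epsilon\le e^{-\epsilon^2/2}.$$

Inequality (A.1) below then gives $\mathsf A_{\epsilon^2/4}\ge\epsilon^2/(16N)$. Replacing $L$ by $\log(1/\delta)$ in (4.3) recovers the optimal sample size of [14, Theorem 1.2].

## 5. Discussion and Concluding Remarks

Robust alignment governs both the advantage and the robust radius that can be obtained from few labels. It does so well before uniform convergence applies, and for arbitrary bounded kernels.

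Several questions remain open. Algorithm 2 examines $e^{O(L)}$ mixtures, and we do not know whether its guarantee can be achieved in polynomial time for dense weights. Below the transition (4.3), we bound the optimal radius from above but do not determine its order. The constants in Theorem 4.3 have not been optimized. Finally, our certificates concern shifts within a KL ball, and do not cover input perturbations that leave the support of $Q$.

## Appendix A. Proofs of the Main Results

**Notation and definitions.** We represent each score as $f^i=\langle w^i,\phi(\cdot)\rangle$, where $w_0^i\in\mathbb R^{\mathbb N}$ has independent standard normal coordinates. For $z\in\ell_2$, the pairing $\langle w,z\rangle$ is the limit of its partial sums, or zero if that limit does not exist. An update adds $\alpha_tz_t\in\ell_2$ to $w^{I_t}$, so all pairings used below converge almost surely. We set $\operatorname{sgn}0=0$ and write $\mathcal F_t$ for the history through step $t$.

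We use the Donsker–Varadhan inequality

$$
\mathbb E_PX\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^X,\tag{A.1}
$$

and Hoeffding's lemma: a centered variable $X$ with range of length $2B$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2B^2/2}$.

### A.1. Proof of Lemma 2.1

For bounded $X$, put $\Lambda(\tau)=-\log\mathbb E_Qe^{-\tau X}$ and $dP_\tau=e^{-\tau X+\Lambda(\tau)}dQ$. Then

$$
\Lambda'(\tau)=\mathbb E_{P_\tau}X,\qquad \Lambda(\tau)=\tau\mathbb E_{P_\tau}X+D_{\rm KL}(P_\tau\|Q).\tag{A.2}
$$

For part 1, take $X=yh(x)$. Inequality (A.1) gives $\operatorname{rad}_Q(h)\ge\sup_{\tau\ge0}\Lambda(\tau)$. For the reverse inequality, assume that the supremum is finite. We exhibit $P$ with $\mathbb E_PX\le0$ and divergence at most $\sup\Lambda$. If $\Lambda'(0)\le0$, take $Q$. If $\Lambda'(\tau)=0$ for some $\tau>0$, take $P_\tau$. Otherwise $\Lambda$ is increasing and bounded. Then $X\ge0$ almost surely and $\sup\Lambda=-\log Q(X=0)$, so take $Q(\cdot\mid X=0)$.

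For part 2, the set $\{\mathbb E_Pz:D_{\rm KL}(P\|Q)\le r\}$ is convex. Let $v_0$ be the unit vector in the direction of the minimum-norm point of its closure. Then $X=\langle v_0,z\rangle$ satisfies $\mathbb E_PX\ge\gamma$ throughout the ball.

Let $\tau$ be the largest element of $[0,r'/\gamma]$ with $D_{\rm KL}(P_\tau\|Q)\le r'$. By continuity, either $\tau=r'/\gamma$ or this divergence equals $r'$. In both cases (A.2) gives $\Lambda(\tau)\ge r'$. Take $v=\tau v_0$. ∎

### A.2. Proof of Lemma 3.2

First consider one step started from $W\sim\mathbb G$, with new state $W'$ and weight $R$. Condition on $z$, on $I$, and on the unselected vectors and their noises. Write $w=w^I$.

Since $\|z\|^2+\sigma^2=1$, the margin $u=\langle w,z\rangle+\sigma\xi$ is standard normal. Each coordinate of $w^\perp=w-uz$ is uncorrelated with $u$. Thus $w^\perp$ is independent of $(u,\zeta)$. The updated vector is $w^\perp+u'z$. Suppressing the fixed arguments of $F$, admissibility and Definition 3.1 give

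$$
\mathbb E[F(w^\perp+u'z)R]\le\mathbb EF(w^\perp+u'z)=\mathbb E\big[F(w^\perp+uz)(1+\kappa\operatorname{sgn}u)\big].
$$

Now remove the conditioning. Since $\mathbb E[\operatorname{sgn}u\mid W]=a(W)$,

$$
\mathbb E[F(W')R]\le\int F\,(1+\kappa a)\,d\mathbb G.\tag{A.3}
$$

Define the positive operator $\mathcal TF(W)=\mathbb E[F(W')Re^{-\kappa a(W')}\mid W]$. Applying (A.3) to $Fe^{-\kappa a}$ and using $(1+x)e^{-x}\le1$ gives $\int\mathcal TF\,d\mathbb G\le\int F\,d\mathbb G$. By the Markov property, the expectation in the lemma equals $\int\mathcal T^nF\,d\mathbb G$. Iterating proves the claim. ∎

Taking $R\equiv1$ shows that the law of $W_t$ is absolutely continuous with respect to $\mathbb G$. In particular, all margins $u_t^i$ are almost surely nonzero.

### A.3. Proof of Theorem 4.1

Put $\bar\alpha=\sqrt{2/\pi}$. The half-normal step decomposes as $\alpha=\bar\alpha+X+Y$, where

$$
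X=-u\mathbf 1_{\{u<0\}}-\bar\alpha\mathbf 1_{\{u\ge0\}},\qquad Y=(|\zeta|-\bar\alpha)\mathbf 1_{\{u<0\}}.
$$

For every $u$ we have $\mathbb E[Y\mid u]=0$.

If $u\sim\mathsf N(0,1)$, then $u'$ is half-normal whatever the value of $\min\{u,0\}$. Hence $X=\mathbb E[-u\mid\min\{u,0\}]$ is independent of $u'$. Jensen's inequality gives $\mathbb E[e^{-\theta X}\mid u']\le e^{\theta^2/2}$ for every real $\theta$.

Fix $f\in\mathcal H_K$. Choose $v\in\ell_2$ with $\langle v,\phi(\cdot)\rangle=\bar\alpha f$ and $\|v\|=\bar\alpha\|f\|_{\mathcal H_K}$. Set $\theta_t=\min\{\langle v,z_t\rangle,\bar\alpha\}$. The weights $R_t=\exp(-\theta_tX_t-\theta_t^2/2)$ are admissible. Apply Lemma 3.2 with $F(w)=\exp(\langle w,v\rangle-\|v\|^2/2)$, whose integral is one, and then Jensen's inequality:

$$
\sum_{t=1}^n\mathbb Ea(W_t)\ge\mathbb E\langle w_n,v\rangle-\frac{\|v\|^2}2-\sum_{t=1}^n\mathbb E\Big[\theta_tX_t+\frac{\theta_t^2}2\Big].
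$$

All terms are integrable, by induction on $t$ using $\alpha_t\le|\zeta_t|+|u_t|$. Since $\alpha_t\ge0$ and $\mathbb E[\theta_tY_t]=0$,

$$
\mathbb E\langle w_n,v\rangle=\sum_t\mathbb E[\alpha_t\langle v,z_t\rangle]\ge\sum_t\mathbb E[\alpha_t\theta_t]=\sum_t\mathbb E[\bar\alpha\theta_t+\theta_tX_t].
$$

The terms containing $X_t$ cancel. Moreover,

$$
\bar\alpha\theta_t-\frac{\theta_t^2}2=\frac{\bar\alpha^2}2\Big(1-(1-y_tf(x_t))_+^2\Big).
$$

Divide by $n$, use $\bar\alpha^2/2=1/\pi$, and optimize over $f$. ∎

### A.4. Proof of Theorem 4.2

At margin $\gamma$, the infimum in Theorem 4.1 is at most

$$\min_{t\ge0}\{(1-t\gamma)_+^2+t^2/n\}=\frac1{1+n\gamma^2}.$$

Under robust alignment, take $v$ from Lemma 2.1 with $r'=r_n$, and let $f=\langle v,\phi\rangle/2$. Since $(1-x)_+^2\le e^{-2x}$ and $r_n\le1$, the expected advantage is at least

$$
\frac1\pi\Big(1-e^{-r_n}-\frac{r_n^2}{4n\gamma^2}\Big)\ge\frac{1-e^{-1}-1/4}{\pi}\,r_n\ge\frac{r_n}9 .
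$$

For part 2, let $x$ be uniform on $\lfloor\gamma^{-2}\rfloor$ orthonormal vectors. Fix their labels independently and uniformly at random. Every labeling has margin $\gamma$, and unseen points contribute zero advantage on average. Some labeling therefore gives expected advantage at most $n/\lfloor\gamma^{-2}\rfloor\le2n\gamma^2$.

It remains to obtain the bound $4r$, for which we may assume $4r\le1$. With probability $4r$, let $(x,y)=(e_1,1)$. Otherwise let $x=0$ and let $y$ be a fair sign. No classifier has advantage above $4r$. For $P$ in the KL ball, (A.1) gives

$$P(x=e_1)\ge-r-\log\big(1-4r(1-e^{-1})\big)\ge r\ge\gamma.$$

Thus $\mathsf A_r\ge\gamma^2$. ∎

### A.5. Proof of Theorem 4.3

We first control both the advantage and the second moment of the ensemble.

**Proposition A.1** (Performance of the Ensemble). *Let $1\le k\le n$ and $0<b\le1$. Suppose that $\mathbb E_Qe^{-\langle v,z\rangle}\le e^{-b}$ and $k\|v\|^2\le4nb$. Put $c_0=5\cdot10^{-5}$. With probability at least $1-7e^{-c_0nb/9}$, Algorithm 1 with the dyadic rule returns $\hat h$ satisfying*

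$$
\operatorname{adv}_Q(\hat h)\ge c_0b,\qquad \mathbb E_Q\hat h(x)^2\le\frac7k+174\operatorname{adv}_Q(\hat h).
$$

*Proof.* Write $A=\sum_ta(W_t)=n\operatorname{adv}_Q(\hat h)$ and $T=c_0nb/9$. We construct seven variables with $\mathbb Ee^{Z_i}\le1$. By Markov's inequality, all seven are at most $T$ with the stated probability. We derive the conclusions on that event. Let $\bar\alpha,X,Y,X',Y'$ be as in Lemma B.1.

**The advantage.** Put $\lambda_0=10^{-4}$ and $\lambda=\lambda_0/\bar\alpha\le4\lambda_0$. Let $\ell_t=\langle v,z_t\rangle$, let $\theta_t$ be its projection onto $[-3,3]$, and let $\psi_t=\theta_t-8(\theta_t-\ell_t)_+$. Since $0\le\alpha_t\le2\le8\bar\alpha$,

$$
\alpha_t\ell_t\ge(\alpha_t-\bar\alpha)\theta_t+\bar\alpha\psi_t=(X_t+Y_t)\theta_t+\bar\alpha\psi_t.\tag{A.4}
$$

Define

$$
\begin{aligned}
Z_1&=\lambda\sum_i\langle w_n^i,v\rangle-\tfrac12k\lambda^2\|v\|^2-\sum_t\big(\lambda\theta_tX_t+\tfrac{81}2\lambda^2\theta_t^2\big)-\tfrac13A,\\
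Z_2&=-\lambda\sum_i\langle w_0^i,v\rangle-\tfrac12k\lambda^2\|v\|^2-\sum_t\big(\lambda\theta_tY_t+\tfrac{81}2\lambda^2\theta_t^2\big),\\
Z_3&=\sum_t\big(-\lambda_0\psi_t+1296\lambda_0^2\theta_t^2\big)+\tfrac12\lambda_0nb.
\end{aligned}
$$

The bound $\mathbb Ee^{Z_1}\le1$ is Lemma 3.2, where admissibility follows from Hoeffding's lemma given $u'$. For $Z_2$, apply Hoeffding's lemma to $\zeta_n,\dots,\zeta_1$ in turn, and then integrate over $W_0$. For $Z_3$, use independence, Lemma B.2 and $1-e^{-b}\ge b/2$.

We have $\sum_i\langle w_n^i-w_0^i,v\rangle=\sum_t\alpha_t\ell_t$. Therefore (A.4) gives

$$
3T\ge Z_1+Z_2+Z_3\ge nb\big(\tfrac12\lambda_0-64\lambda_0^2\big)-\tfrac13A\ge\tfrac13(\lambda_0nb-A).
$$

Since $\lambda_0nb=18T$, we obtain $A\ge9T=c_0nb$.

**The second moment.** Put $\beta=1/65$ and

$$
\varepsilon_t=\operatorname{sgn}u_t,\quad \bar\varepsilon_t=\frac1k\sum_i\operatorname{sgn}u_t^i,\quad
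d_t=\bar\varepsilon_t-\frac{\varepsilon_t}k,\quad V=\sum_t\bar\varepsilon_t^{\,2}.
$$

The variable $d_t$ depends only on the unselected margins. Define

$$
\begin{aligned}
Z_4&=\sum_t(\beta d_tX'_t-8\beta^2d_t^2)-\tfrac13A,\\
Z_5&=\sum_t(\beta d_tY'_t-8\beta^2d_t^2),\\
Z_6&=\sum_t\big(\beta\bar\varepsilon_t(\bar\varepsilon_t-\varepsilon_t)-\tfrac12\beta^2\bar\varepsilon_t^{\,2}\big),\\
Z_7&=\sum_t\big(\tfrac12\mathbb E[\bar\varepsilon_t^{\,2}\mid\mathcal F_{t-1}]-\bar\varepsilon_t^{\,2}\big).
\end{aligned}
$$

Lemma 3.2 with $F=1$ gives $\mathbb Ee^{Z_4}\le1$. For $Z_5$ and $Z_6$, apply Hoeffding's lemma to the draws of $\zeta_t$ and $I_t$, respectively. For $Z_7$, use $e^{-x}\le1-x/2$ on $[0,1]$.

Now $d_t(X'_t+Y'_t)=\bar\varepsilon_t\varepsilon_t-1/k$ and $d_t^2\le2\bar\varepsilon_t^{\,2}+2/k$. Consequently,

$$
3T\ge Z_4+Z_5+Z_6\ge\big(\beta-\tfrac{65}2\beta^2\big)V-(\beta+32\beta^2)\frac nk-\frac A3 .
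$$

It follows that $V\le3n/k+130A/3+390T$.

By Jensen's inequality, $\mathbb E_QH(W_{t-1},x)^2\le\mathbb E[\bar\varepsilon_t^{\,2}\mid\mathcal F_{t-1}]$. Using Jensen's inequality once more and shifting the time index by one,

$$
n\,\mathbb E_Q\hat h^2\le1+\sum_t\mathbb E[\bar\varepsilon_t^{\,2}\mid\mathcal F_{t-1}]\le1+2V+2T\le\frac{7n}k+174A .
$$

The last step uses $k\le n$ and $T\le A/9$. ∎

**Validity of the certificate.** Condition on the training stage. Fix $K\in\mathcal N$ and put $g=\eta y\hat h_K(x)$. We have $e^{-g}\le1-g+g^2$, and $2-x\le1/x$ for $x>0$. Hence Lemma 2.1 gives

$$
\mathbb E_Q(1+g-g^2)\le2-\mathbb E_Qe^{-g}\le e^{\operatorname{rad}_Q(\hat h_K)}.
$$

The same expectation is also at most $e^{\eta\operatorname{adv}_Q(\hat h_K)}$. Markov's inequality for $e^{T_K}$ and a union bound over $\mathcal N$ prove part 1.

**Size of the certificate.** Put $b=r_n/2$, and take $K\in\mathcal N$ and $v$ from Lemma B.3. Since $\gamma^2\le r_n\le n\gamma^2$, the ensemble size satisfies

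$$1\le k\le n,\qquad k\|v\|^2\le4nb,\qquad k\ge n\gamma^2/(4b).$$

For $C$ large enough, the conclusion of Proposition A.1 holds with probability at least $1-\delta/2$. Condition on a training outcome for which it holds, and write $a=\operatorname{adv}_Q(\hat h_K)\ge c_0b$.

For $|g|\le1/4$ we have $(1+g-g^2)^{-1}\le1-g+4g^2$. Also $696\eta\le1/4$ and $28\eta/k\le c_0b/4$. Thus

$$
\mathbb E_Q\frac1{1+g-g^2}\le1-\eta a+4\eta^2\Big(\frac7k+174a\Big)\le1-\frac{\eta a}2\le e^{-c_0\eta b/2}.
$$

By Markov's inequality, $T_K\ge c_0n\eta b/2-\log(2/\delta)$ with conditional probability at least $1-\delta/2$. Since $\eta b=10^{-7}\Psi_n/2$,

$$
\hat\rho\ge\frac{10^{-7}c_0}4\Psi_n-\frac{3L+2\log(2/\delta)}n .
$$

This proves part 2 for $C$ large enough. ∎

### A.6. Proof of Theorem 4.4

In each construction below, $y$ is a fair sign independent of a latent vector $u$, and $x=y\,z(u)$ for an odd map $z$. Under a reference law $Q_0$, the vector $u$ is symmetric, so $y$ is independent of $x$. An alternative $Q_\theta$ changes the law of $u$ by a density $\mathcal L_\theta$. For independent draws $\theta,\theta'$ from a prior, put

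$$
\chi=\mathbb E_{\theta,\theta'}\big(\mathbb E_{Q_0}\mathcal L_\theta\mathcal L_{\theta'}\big)^{2n}.
$$

This is the second moment of the likelihood ratio of the mixture on $2n$ latent examples.

**Step 1: a large radius forces a large second moment.** Suppose all $Q_\theta$ belong to $\mathcal Q(\gamma,r,s)$. We claim that

$$
n\rho\le3\log(32\chi).\tag{A.5}
$$

Train the learner on the first $n$ examples, obtaining $h$. On the remaining examples, form

$$
M_\tau=\prod_t\big(1+\tanh(\tau y_th(x_t))\big)=\frac{\exp\big(\tau\sum_ty_th(x_t)\big)}{\prod_t\cosh(\tau h(x_t))}.
$$

Let $E$ be the event that $M_\tau>e^{n\rho/3}/2$ for some $\tau\ge0$.

Under $Q_0$, condition on $h$ and the new inputs. Each $M_\tau$ has mean one and is a nondecreasing function of the same sum $\sum_ty_th(x_t)$. The events for different $\tau$ are therefore nested subsets of $\{-1,1\}^n$, and their union is one of them. So $E$ has probability at most $2e^{-n\rho/3}$.

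If $\operatorname{rad}_{Q_\theta}(h)>\rho$, Lemma 2.1 supplies $\tau$ with $\mathbb E_{Q_\theta}e^{-2\tau yh}\le e^{-\rho}$. Since $\rho\le1$,

$$
\mathbb E[M_\tau^{-1}\mid h]\le\Big(\frac{1+e^{-\rho}}2\Big)^n\le e^{-n\rho/3}.
$$

Thus $E$ has conditional probability at least $1/2$, and probability at least $1/4$ under the mixture. Cauchy–Schwarz gives $1/16\le2\chi e^{-n\rho/3}$, which is (A.5).

**Step 2: the prior on the support.** Assume for now that $n\Psi_n\ge1$. Put

$$q=\min\{s_*,\lceil n\Psi_n\rceil\},\qquad M=\lfloor m/q\rfloor.$$

Take $q$ disjoint groups of $M$ indices. Form $S$ by choosing one index uniformly from each group, and let $K_S=\frac1q\sum_{j\in S}K_j$. For an independent copy $S'$, the overlap $J=|S\cap S'|$ is $\operatorname{Binomial}(q,1/M)$.

Steps 3 and 4 complete the prior so that $\mathsf A_r(K_S,Q_\theta)\ge\gamma^2$ and, for a universal constant $C_1$,

$$
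\mathbb E\Big[\big(\mathbb E_{Q_0}\mathcal L_\theta\mathcal L_{\theta'}\big)^{2n}\,\Big|\,S,S'\Big]\le2\exp\big(C_1n\Psi_nJ/q\big).\tag{A.6}
$$

**Step 3: the case $n\gamma^2\ge r/576$.** Let $d=\lceil r/(q\gamma^2)\rceil$ and $D=qd$. Since $q\le2r/\gamma^2$, we have $r/\gamma^2\le D\le3r/\gamma^2$.

Under $Q_0$, let $u$ be uniform on $(\{-1,1\}^d)^m$, and set $z^j=u^j/\sqrt d$. For the alternative, draw a uniform sign $\epsilon_i$ for each of the $D$ coordinates in the blocks of $S$. Give coordinate $i$ mean $3\gamma\epsilon_i$, keeping all coordinates independent.

The variable $X=D^{-1}\sum_i\epsilon_iu_i$ is a unit-norm linear functional of the signed feature vector of $K_S$. Hoeffding's lemma and (A.1) give

$$\mathbb E_PX\ge3\gamma-\sqrt{2r/D}\ge\gamma$$

throughout the KL ball. Hence $\mathsf A_r\ge\gamma^2$.

The cross moment is $\prod_i(1+9\gamma^2\epsilon_i\epsilon'_i)$, with the product taken over the $dJ$ shared coordinates. The left side of (A.6) is therefore at most $\cosh(18n\gamma^2)^{dJ}$. Finally,

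$$
D\log\cosh(18n\gamma^2)\le486\,nr\min\{1,n\gamma^2\}\le486\cdot576\,n\Psi_n .
$$

This proves (A.6).

**Step 4: the case $\nu:=n\gamma^2<r/576$.** Here $\Psi_n=\nu^2$ and $q\le2n\nu^2\le n$. Put $d=\lceil8n/q\rceil$, $D=qd$ and $\tau=4\gamma\sqrt D$. Then

$$
8n\le D\le9n,\qquad d\ge4/\nu^2,\qquad128\nu\le\tau^2\le1/4 .
$$

Under $Q_0$, let $u$ be standard Gaussian in $(\mathbb R^d)^m$, and set

$$
z^j=\frac{u^j}{2\sqrt d}\,\mathbf 1\{\|u^j\|\le2\sqrt d\}.
$$

For the alternative, draw $w$ uniformly from the unit sphere of the $D$ coordinates in $S$. Condition $u$ on $\langle w,u\rangle\in[\tau,2\tau]$. This event has probability at least $\tau/5$.

*Robust alignment.* The inner product of $w$ with the signed feature vector of $K_S$ is

$$
\frac{\langle w,u\rangle-\Delta}{2\sqrt D},\qquad\text{where}\quad\Delta=\sum_{j\in S}\langle w^j,u^j\rangle\mathbf 1\{\|u^j\|>2\sqrt d\}.
$$

Under $Q_0$, the summands $\Delta_j$ are independent and symmetric. Gaussian concentration gives $Q_0(\|u^j\|>2\sqrt d)\le e^{-d/2}$. Use $\cosh x-1\le\frac12x^2\cosh x$, the bound $\|w^j\|\le1$, and Hölder's inequality. With $g\sim\mathsf N(0,1)$, this gives

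$$
\mathbb E_{Q_0}e^{\lambda\Delta_j}-1\le\tfrac12\lambda^2\|w^j\|^2(\mathbb Eg^8)^{1/4}(\mathbb E\cosh^4\lambda g)^{1/4}e^{-d/4}\le2\lambda^2\|w^j\|^2e^{2\lambda^2-d/4}.
$$

For $\lambda=\sqrt d/4$, it follows that $\log\mathbb E_{Q_0}e^{\lambda\Delta}\le(d/8)e^{-d/8}\le1$.

Take any $P$ with $D_{\rm KL}(P\|Q_\theta)\le1$, and lift it to $(u,y)$ using the same density with respect to $Q_\theta$. Then $D_{\rm KL}(P\|Q_0)\le1+\log(5/\tau)$. By (A.1),

$$
\mathbb E_P\Delta\le\frac{4(2+\log(5/\tau))}{\sqrt d}\le\frac{12\nu}\tau\le\frac\tau2 .
$$

Hence $\mathsf A_r(K_S,Q_\theta)\ge\tau^2/(16D)=\gamma^2$.

*Second moment.* Let $\varrho=\langle w,w'\rangle$. At $a,a'\in[\tau,2\tau]$, the joint Gaussian density of $(\langle w,u\rangle,\langle w',u\rangle)$, divided by the product of its marginals, equals

$$
\frac1{\sqrt{1-\varrho^2}}\exp\frac{2\varrho aa'-\varrho^2(a^2+a'^2)}{2(1-\varrho^2)}\le\frac{e^{\varrho aa'/(1+\varrho)}}{\sqrt{1-\varrho^2}}\le\frac{e^{4\tau^2\varrho_+}}{\sqrt{1-\varrho^2}}.
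$$

The last expression therefore bounds $\mathbb E_{Q_0}\mathcal L_\theta\mathcal L_{\theta'}$. Condition on $S,S'$ and put $B=16n\tau^2=256\nu D$. By Cauchy–Schwarz, the left side of (A.6) is at most

$$
\big(\mathbb E(1-\varrho^2)^{-2n}\big)^{1/2}\big(1+\mathbb Ee^{B\varrho}\big)^{1/2}.\tag{A.7}
$$

Let $U$ be the squared norm of $w'$ on the shared blocks. Given $w'$, the variable $\varrho$ is distributed as $\sqrt U\,w_1$, where $w_1$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^D$. The beta integral gives

$$
\mathbb E(1-\varrho^2)^{-2n}\le\mathbb E(1-w_1^2)^{-2n}=\prod_{i=1}^{2n}\Big(1+\frac1{D-1-2i}\Big)\le e^{2/3}\le2 .
$$

We also have $\mathbb Ee^{\lambda w_1}\le e^{\lambda^2/(2D)}$. Write $w'$ as a normalized standard Gaussian vector, and let $\Gamma$ be the squared norm of that Gaussian vector on the shared blocks. Then $\Gamma$ is chi-squared with $dJ$ degrees of freedom, and $U=\mathbb E[\Gamma/D\mid w']$. By Jensen's inequality and $(256\nu)^2\le1/2$,

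$$
\mathbb Ee^{B\varrho}\le\mathbb Ee^{B^2\Gamma/(2D^2)}=\big(1-(256\nu)^2\big)^{-dJ/2}\le e^{2^{16}\nu^2dJ}.
$$

Thus (A.7) is at most $2e^{2^{15}\nu^2dJ}$. Since $\nu^2d\le9n\Psi_n/q$, we obtain (A.6).

**Step 5: conclusion.** Put $\lambda=C_1n\Psi_n/q$. Averaging (A.6) over $J$ gives

$$
\chi\le2\Big(1+\frac{e^\lambda-1}M\Big)^q .
$$

This is at most $2e^{C_1n\Psi_n}$, so (A.5) proves (4.1).

Since $M\ge m/(2q)$ and $e^\lambda-1\le\lambda e^\lambda$, we also have

$$\log(\chi/2)\le2C_1n\Psi_ne^\lambda q/m.$$

If $q=\lceil n\Psi_n\rceil$, then $\lambda\le C_1$. If $q=s_*$ and $n\Psi_n\le L/(2C_1)$, then $e^\lambda\le\sqrt{em/q}$. In either case, $\log(\chi/2)\le Cn\Psi_n\sqrt{q/m}$. As $q\le2\min\{s_*,n\Psi_n\}$, inequality (4.2) follows.

Finally, suppose that $n\Psi_n<1$. Let $n'>n$ be the least integer with $n'\Psi_{n'}\ge1$. Then $n'\Psi_{n'}\le8$. The learner can ignore extra examples, so (4.1) at $n'$ gives $\rho\le9C/n$. This proves both bounds in the remaining case. ∎

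## Appendix B. Proofs of Auxiliary Results

### B.1. The dyadic rule

**Lemma B.1** (Forward and Backward Decompositions). *The dyadic rule has strength $1/3$, and its step $\alpha=u'-u$ lies in $[0,2]$. Put $\bar\alpha=\frac13\sqrt{2/\pi}\ge\frac14$. There are functions $X,Y,X',Y'$ of $(u,\zeta)$ such that*

$$
\alpha-\bar\alpha=X+Y,\qquad\operatorname{sgn}u=X'+Y',
$$

*with $|X|,|Y|\le9$ and $|X'|,|Y'|\le4$. For every $u\ne0$, we have $\mathbb E[Y\mid u]=\mathbb E[Y'\mid u]=0$. For $u\sim\mathsf N(0,1)$, we have $\mathbb E[X\mid u']=\mathbb E[X'\mid u']=0$.*

*Proof.* The Gaussian hazard rate on $[0,\infty)$ is at least $\sqrt{2/\pi}$. Each cell therefore has length at most $\sqrt{\pi/2}\log2<1$, which bounds $\alpha$.

Let $B$ indicate that the rule moves. Put $m_j=\frac13 2^{-|j|-1}$. Direct substitution gives

$$
\pi_{j-1}p_{j-1}=\pi_j(1-p_j)=m_j.\tag{B.1}
$$

For Gaussian input, the mass moving into $C_j$ thus equals the mass staying there. Both parts are conditionally Gaussian on $C_j$. Hence $B$ is a fair bit independent of $u'$. The density ratio of $u'$ on $C_j$ is $2(1-p_j)$, so the strength is $1/3$ and $\mathbb E\alpha=\mathbb Eu'=\bar\alpha$.

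For the sign, take $X'=3(1-2B)$ and $Y'=\operatorname{sgn}u-X'$. We have $\mathbb E[X'\mid u]=\operatorname{sgn}u$ for $u\ne0$, as required.

For the step, let $\mu_j$ be the Gaussian mean on $C_j$, and put $g_j=p_j(\mu_{j+1}-\mu_j)-\bar\alpha$. Then $|g_j|\le2$ and $\sum_j\pi_jg_j=0$. Define

$$
\varphi_j=\frac1{m_j}\sum_{l<j}\pi_lg_l=-\frac1{m_j}\sum_{l\ge j}\pi_lg_l .
$$

The smaller of the two tail masses is $3m_j$, so $|\varphi_j|\le6$. For $u\in C_j$ and $u'\in C_{j'}$, set

$$
X=B(\mu_j-u)+(2B-1)\varphi_{j'} .
$$

Then $|X|\le7$. For Gaussian input, conditionally on $u'$ and $B=1$, the variable $u$ is Gaussian on $C_{j'-1}$. Both summands therefore have conditional mean zero given $u'$.

For every fixed $u\in C_j$, identity (B.1) gives

$$
\mathbb E[X\mid u]=p_j(\mu_j-u)+\frac{m_{j+1}\varphi_{j+1}-m_j\varphi_j}{\pi_j}=p_j(\mu_{j+1}-u)-\bar\alpha .
$$

The right side is $\mathbb E[\alpha\mid u]-\bar\alpha$. Take $Y=\alpha-\bar\alpha-X$. ∎

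### B.2. A scalar inequality

**Lemma B.2** (Comparison with the Exponential Loss). *For $\ell\in\mathbb R$, let $\theta$ be its projection onto $[-3,3]$, and let $\psi=\theta-8(\theta-\ell)_+$. With $\lambda_0=10^{-4}$,*

$$
\exp(-\lambda_0\psi+1296\lambda_0^2\theta^2)\le1-\lambda_0+\lambda_0e^{-\ell}.
$$

*Proof.* Suppose first that $\ell\ge-3$, so that $\psi=\theta$. The exponent has absolute value at most $2\lambda_0|\theta|\le1$. Using $e^x\le1+x+x^2$, the left side is at most $1-\lambda_0\theta+1300\lambda_0^2\theta^2$.

Since $1300\lambda_0\le2/9$, it suffices to show that $\theta-1+e^{-\ell}\ge\frac29\theta^2$. This is immediate for $\ell\ge3$. For $|\ell|\le3$, it follows because

$$\frac{\ell-1+e^{-\ell}}{\ell^2}=\int_0^1(1-t)e^{-t\ell}\,dt$$

is decreasing in $\ell$.

Now let $\ell=-3-x$ with $x>0$. The left side is at most $2$ at $x=0$, so by convexity it increases by at most

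$$2(e^{8\lambda_0x}-1)\le16\lambda_0(e^x-1).$$

The right side increases by $e^3\lambda_0(e^x-1)$, which is larger. ∎

### B.3. Discretizing the mixture

**Lemma B.3** (A Good Kernel in the Net). *If $Q\in\mathcal Q(\gamma,r,s)$, then some $K\in\mathcal N$ and some $v$ in its feature space satisfy*

$$\|v\|^2\le2r_n^2/\gamma^2,\qquad\mathbb E_Qe^{-\langle v,z\rangle}\le e^{-r_n/2}.$$

*Proof.* Let $\omega$ witness membership in $\mathcal Q(\gamma,r,s)$.

If $s_*=s$, include each $K_j$ exactly $\lceil s\omega_j\rceil$ times. This uses at most $2s$ kernels; add arbitrary ones to reach $2s$. The average $K$ makes $K-K_\omega/2$ positive semidefinite. Hence $\mathsf A_r(K,Q)\ge\gamma^2/2$, and Lemma 2.1 applies.

Otherwise $s_*\ge r/\gamma^2$, and we use Maurey's argument. Write $z^j=y\phi_j(x)$. Applying Lemma 2.1 to $K_\omega$ gives a function

$$
\ell=\sum_j\sqrt{\omega_j}\langle v^j,z^j\rangle,\qquad\mathbb E_Qe^{-\ell}\le e^{-r_n},
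$$

with $R:=\sum_j\sqrt{\omega_j}\|v^j\|\le r_n/\gamma$, by Cauchy–Schwarz. Draw indices $j_1,\dots,j_{2s_*}$ independently with probabilities $\sqrt{\omega_j}\|v^j\|/R$, and put

$$
\hat\ell=\frac R{2s_*}\sum_{i=1}^{2s_*}\Big\langle\frac{v^{j_i}}{\|v^{j_i}\|},z^{j_i}\Big\rangle .
$$

This is a linear functional of norm $R$ in the feature space of the average of the sampled kernels. For each fixed example, Hoeffding's lemma gives

$$\mathbb Ee^{-\hat\ell}\le e^{-\ell+R^2/(4s_*)}\le e^{-\ell+r_n/4}.$$

Integrating over $Q$ shows that some choice of indices satisfies the claim. ∎
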